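# HYBRID AND SHRINKING PROJECTION ALGORITHMS WITHOUT EXTRAPOLATING STEP HAVE DIFFERENT CONVERGENCE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li proved that their inertial hybrid and shrinking projection algorithms without extrapolating step converge strongly when the weights $\psi_n\in(0,1)$ stay away from zero. We ask how fast the weights may vanish, for an arbitrary bounded inertial sequence. The shrinking algorithm converges for all nonexpansive mappings with fixed points and all starting points if and only if $\sum\psi_n=\infty$. For nonincreasing weights in an infinite-dimensional Hilbert space, the hybrid algorithm has this property if and only if $\sum\psi_n^2=\infty$. For $\psi_n=(n+2)^{-a}$ with $1/2<a\le1$, its projected iterates can accumulate on a whole circle in $\mathbb R^3$. One additional half-space gives the hybrid algorithm the full range $\sum\psi_n=\infty$.

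*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J26.

*Key words and phrases.* Hybrid projection, shrinking projection, Halpern iteration, nonexpansive mapping, strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. Suppose that $\mathrm{Fix}(T)=\{x:Tx=x\}$ is nonempty. There are two standard ways of approximating the fixed point nearest to $x_0$ by projections. The hybrid method of Nakajo and Takahashi [12], which goes back to Haugazeau (see [2]), projects $x_0$ onto the intersection of two half-spaces. The shrinking method of Takahashi, Takeuchi and Kubota [13] retains all the half-spaces generated so far. Their convergence theorems usually come in pairs with identical hypotheses.

Following an idea of Malitsky and Semenov [11], Dong and Lu [5] introduced a hybrid method in which $T$ is evaluated along an auxiliary sequence; see also [4]. Tan, Xu and Li [14] added inertia and a shrinking version. Their algorithms can be written as follows, with arbitrary $x_{-1},x_0,y_0\in H$:

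$$
\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_{n+1}=\psi_nw_n+(1-\psi_n)Ty_n,\\
C_n=\{z:\|Ty_n-z\|\le\|y_n-z\|\},\\
Q_n=\{z:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{D_n}x_0,\quad n\ge0.
\end{cases}\tag{1.1}
$$

The *hybrid algorithm* takes $D_n=C_n\cap Q_n$, and the *shrinking algorithm* takes $D_n=C_0\cap\dots\cap C_n$. Expanding $\|y_{n+1}-z\|^2$ shows that the inequality defining $C_n$ is equivalent to the one in [14, (4.2) and (4.15)]. Both algorithms are treated in [14] under the same assumptions: $\{\delta_n\}$ is bounded and $\inf\psi_n>0$. These already weaken the assumptions of [5]. In most of the experiments of [14], the two algorithms were faster than their classical counterparts.

The second line of (1.1) is Halpern's iteration [7] with a moving anchor $w_n$. Moving anchors of a different kind were studied in [1]. With a fixed anchor the weights are chosen to vanish, and every choice $\psi_n=(n+2)^{-a}$ with $0<a\le1$ gives strong convergence [16]. This suggests a question which, to our knowledge, has not been considered.

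*How fast may the weights in (1.1) vanish, and is the answer the same for the hybrid and the shrinking algorithm?*

We say that an algorithm with given parameters **always converges** in $H$ if $x_n$ and $y_n$ converge strongly to $P_{\mathrm{Fix}(T)}x_0$ for every nonexpansive $T:H\to H$ with a fixed point and all starting points. For every bounded $\{\delta_n\}$ and $\{\psi_n\}\subset(0,1)$, we prove the following.

| Algorithm | Assumptions | Always converges if and only if |
|---|---|---|
| Shrinking | $H\ne\{0\}$ | $\sum\psi_n=\infty$ |
| Hybrid | $\dim H=\infty$, $\psi_n$ nonincreasing | $\sum\psi_n^2=\infty$ |
| Hybrid | $\dim H\ge3$, $\psi_n=(n+2)^{-a}$, $a>0$ | $a\le1/2$ |
| Hybrid with the extra half-space (3.2) | $H\neq\{0\}$ | $\sum\psi_n=\infty$ |

In particular, with $\psi_n=1/(n+2)$, Halpern's iteration and the shrinking algorithm converge, while the hybrid algorithm can fail in $\mathbb R^3$.

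The main work lies in the counterexamples. We find curves that solve, or nearly solve, a continuous model of (1.1), and we turn them into exact orbits by means of Cayley transforms. Prescribing an orbit first and extending the mapping afterwards is a classical device, used for example by Genel and Lindenstrauss [6].

Section 2 collects the tools. The convergence theorems are in Section 3. Section 4 contains the construction of orbits and the exact criterion for the hybrid algorithm, and Section 5 gives the three-dimensional example.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. A point $p\in D$ equals $P_Dx$ exactly when $\langle p-x,p-z\rangle\le0$ for all $z\in D$. In the whole paper, $\{\delta_n\}\subset\mathbb R$ is bounded, $\{\psi_n\}\subset(0,1)$, and

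$$t_n=\sum_{j<n}\psi_j,\qquad x^*=P_{\mathrm{Fix}(T)}x_0,\qquad d=\|x^*-x_0\|.$$

**Lemma 2.1** ([3]). *If $T:H\to H$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

**Lemma 2.2** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** (Hardy [8]). *If $\{\sigma_n\}\in\ell^2$, then $\{n^{-1}\sum_{j<n}\sigma_j\}_{n\ge1}\in\ell^2$.*

**Lemma 2.4** (cf. [17]). *Let $\sum\psi_n=\infty$. If real sequences satisfy $m_{n+1}\le(1-\psi_n)m_n+\psi_n\beta_n$ and $\beta_n\to\beta\in\mathbb R$, then $\limsup m_n\le\beta$.*

We call the sets $D_n$ in (1.1) *admissible* if they are closed and convex and

$$\mathrm{Fix}(T)\subset D_n\subset C_n\cap Q_n.$$

We have $\mathrm{Fix}(T)\subset C_n$, $Q_0=H$ and $D_{n-1}\subset Q_n$. By induction, both the hybrid and the shrinking choices are admissible. The next lemma is the usual argument for such methods [2, 12], applied along a subsequence.

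**Lemma 2.5.** *Let the sets $D_n$ be admissible.*

(i) *The sequence $\|x_n-x_0\|$ is nondecreasing with a limit $\ell\le d$, and $\sum\|x_{n+1}-x_n\|^2<\infty$. If $\{x_n\}$ has a weak cluster point in $\mathrm{Fix}(T)$, then $x_n\to x^*$.*

(ii) *If $\sum\psi_n=\infty$ and $\liminf\|y_n-x_n\|=0$, then $x_n\to x^*$ and $y_n\to x^*$.*

*Proof.* Every $z\in Q_n$ satisfies

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.\tag{2.1}$$

Taking $z=x_{n+1}$ and $z=x^*$ gives the first assertions. A weak cluster point $p\in\mathrm{Fix}(T)$ satisfies $d\le\|p-x_0\|\le\ell$. Then $\ell=d$, and (2.1) gives $x_n\to x^*$.

For (ii), the inclusion $x_{n+1}\in C_n$ implies

$$\|x_n-Tx_n\|\le2\|x_n-y_n\|+\|y_n-Ty_n\|\le2\|x_n-y_n\|+2\|y_n-x_{n+1}\|.$$

The right side tends to zero along a subsequence, so $x_n\to x^*$ by Lemma 2.1 and (i). Hence $w_n\to x^*$. Now apply Lemma 2.4 to

$$\|y_{n+1}-x^*\|\le(1-\psi_n)\|y_n-x^*\|+\psi_n\|w_n-x^*\|.\qquad\square$$

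## 3. Hybrid and shrinking projection algorithms with vanishing weights

We begin with a condition that suffices for every admissible choice of the sets $D_n$.

**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let the sets $D_n$ be admissible. If*

$$\sum_{n\ge1}(t_n/n)^2=\infty,\tag{3.1}$$

*then the sequences $\{x_n\}$ and $\{y_n\}$ in (1.1) converge strongly to $x^*$. Condition (3.1) holds if $\inf\psi_n>0$, and also if $\{\psi_n\}$ is nonincreasing and $\sum\psi_n^2=\infty$.*

*Proof.* Put $a_n=\|y_n-x_n\|$ and $\sigma_n=\|x_{n+1}-x_n\|+|\delta_n|\|x_n-x_{n-1}\|$. Then $\{\sigma_n\}\in\ell^2$ by Lemma 2.5. Since $x_{n+1}\in C_n$,

$$a_{n+1}\le\psi_n\|w_n-x_{n+1}\|+(1-\psi_n)\|y_n-x_{n+1}\|\le(1-\psi_n)a_n+\sigma_n.$$

Suppose that $\liminf a_n>0$. Summation gives constants $c,M>0$ with $ct_n\le M+\sum_{j<n}\sigma_j$ for all $n$. By Lemma 2.3, this contradicts (3.1). Thus $\liminf a_n=0$. Condition (3.1) also forces $t_n\to\infty$, so Lemma 2.5(ii) applies. The last assertion follows from $t_n/n\ge\min_{j<n}\psi_j$. $\square$

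To go further, we average the old constraints. Aggregating constraints is a familiar idea in bundle methods [9]; here the averaging weights are dictated by (1.1). The sets $C_n$ and $Q_n$ are given by $c_n\le0$ and $q_n\le0$, where

$$c_n(z)=\|Ty_n-z\|^2-\|y_n-z\|^2,\qquad q_n(z)=\|x_n-z\|^2+\|x_n-x_0\|^2-\|z-x_0\|^2.$$

Both functions are affine. Define

$$L_0=0,\qquad L_{n+1}=(1-\psi_n)(L_n+c_n)+\psi_nq_n,\qquad E_n=\{z:L_{n+1}(z)\le0\}.\tag{3.2}$$

Storing $L_n$ requires one vector and one scalar.

**Theorem 3.2.** *Let $H\ne\{0\}$. Consider either the shrinking algorithm or Algorithm (1.1) with $D_n=C_n\cap Q_n\cap E_n$. Each of them always converges if and only if $\sum\psi_n=\infty$.*

*Proof.* **Step 1.** *Sufficiency.* The set $E_n$ contains $\bigcap_{j\le n}(C_j\cap Q_j)$. Hence, by induction, both choices are admissible and satisfy $D_n\subset E_n$. In particular, $L_n(x_n)\le0$. Put

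$$\Xi_n(z)=\|y_n-z\|^2-\|z-x_0\|^2-L_n(z),\qquad m_n=\sup_{\|z-x_0\|\le d}\Xi_n(z).$$

Convexity of the squared norm and (3.2) give

$$\Xi_{n+1}(z)\le(1-\psi_n)\Xi_n(z)+\psi_n\big(\|w_n-z\|^2-\|x_n-z\|^2-\|x_n-x_0\|^2\big).$$

By Lemma 2.5, $w_n-x_n\to0$. Thus the last bracket tends to $-\ell^2$ uniformly for $\|z-x_0\|\le d$. Lemma 2.4 yields $\limsup m_n\le-\ell^2$. Since

$$\|y_n-x_n\|^2\le m_n+\|x_n-x_0\|^2,$$

we obtain $y_n-x_n\to0$, and Lemma 2.5(ii) applies.

**Step 2.** *Necessity.* If $\sum\psi_n<\infty$, then $\Pi=\prod(1-\psi_n)>0$. Take a unit vector $u$, and let $T$ be the projection onto $\{z:\langle z,u\rangle\ge1\}$. Start from $x_{-1}=x_0=0$ and $y_0=u/\Pi$. By induction,

$$y_n=y_0\prod_{j<n}(1-\psi_j)\in\mathrm{Fix}(T),\qquad D_n=H,\qquad x_n=0\notin\mathrm{Fix}(T).\qquad\square$$

**Remark 3.3.** The sufficiency statements also cover a nonexpansive mapping $T:C\to C$ on a closed convex set, as in [14]. One replaces $T$ by $TP_C$ and intersects each $D_n$ with $C$. This preserves the fixed points and admissibility. Thus Theorems 3.1 and 3.2 extend [14, Theorems 4.1 and 4.2].

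## 4. The hybrid projection algorithm with square-summable weights

In this section we show that the condition $\sum\psi_n^2=\infty$ is exact. We first give a general method for turning curves into orbits of the hybrid algorithm.

For $p,q\in H$, let $p\wedge q$ be the skew-adjoint operator $u\mapsto\langle u,q\rangle p-\langle u,p\rangle q$. Consider smooth curves $X,Y$ in $H$ and smooth real functions $\kappa,b$ on a half-line $[t_*,\infty)$, and put

$$V=\kappa\,(X'\wedge X)(Y-X).\tag{4.1}$$

A subscript $n$ on these functions means evaluation at $t_n$. Assume that $\{\psi_n\}$ is nonincreasing, that $t_n\to\infty$, and that for some integer $k\ge1$ and some $c>0$ the following hold.

- **(A1)** $0<b\le1$, $-b/(2k)\le b'\le0$, $\kappa\ge c$, and $\|X\|$ is constant. For $0\le j\le3$, the $j$th derivatives of $X,Y,\kappa$ are $O(b^{-j})$.
- **(A2)** $Y'=X-Y+V+o(b^k)$ as $t\to\infty$.
- **(A3)** $\langle Y(t)-X(s),X(s)\rangle\ge c\,b(s)$ whenever $t\ge s\ge t_*$.
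- **(A4)** $\psi_{n-1}=o(b_n^{k+2})$ and $\sum\psi_n^2/b_n^2<\infty$.

Our orbits will follow the curves from a large index $N$ on. In estimates involving indices $\ge N$, the constants in $O(\cdot)$ are independent of $N$ and of the indices. The symbol $o(E)$ denotes a quantity of norm at most $\varepsilon_NE$, where $\varepsilon_N$ is independent of the indices and tends to $0$ as $N\to\infty$.

**Lemma 4.1.** *Under these assumptions, for every sufficiently large $N$ there are numbers $1=R_N\le R_{N+1}\le\cdots$ and vectors*

$$y_n=R_n(Y_n+e_n),\qquad r_n=R_n(\psi_nV_n+g_n),\qquad n\ge N,$$

*such that*

$$R_n=1+o(1),\qquad e_n=o(b_n^k),\qquad g_n=o(\psi_nb_n^{k-1}),\tag{4.2}$$

$$
\begin{gathered}
R_{n+1}-R_n=O(\psi_n^2/b_n^2),\qquad e_{n+1}-e_n=o(\psi_n),\\
g_{n+1}-g_n=o(\psi_n^2/b_n+\psi_n-\psi_{n+1}).
\end{gathered}\tag{4.3}
$$

*They have the following further property. If*

$$2\langle r_l-r_j,y_j-y_l\rangle\ge\|r_l-r_j\|^2\qquad(N\le l<j),\tag{4.4}$$

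*then there are a nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ and a point $y_0$ for which the hybrid algorithm, started at $x_{-1}=x_0=0$, generates these $y_n$ and $x_n=R_nX_n$ for all $n\ge N$.*

*Proof.* **Step 1.** *Construction of the sequences.* For $0\le h\le\varepsilon b(t)$, where $\varepsilon>0$ is small and fixed, set

$$A(t,h)=\kappa(t)\,X(t+h)\wedge X(t),\qquad U=(I-A/2)^{-1}(I+A/2),$$

$$\widetilde X(t,h)=\frac{\|X\|^2X(t+h)}{\langle X(t),X(t+h)\rangle},\qquad \Phi=(U-I)(Y(t)-\widetilde X),\qquad G=\Phi-hV(t).$$

Since $A$ is skew-adjoint, $U$ is orthogonal and $\|(I-A/2)^{-1}\|\le1$. By (A1), the partial derivatives of order $j\le3$ of $U$, $\widetilde X$ and $\Phi$ are $O(b^{-j})$. Moreover, $U(t,0)=I$, $\Phi(t,0)=0$ and $\partial_h\Phi(t,0)=V(t)$. Taylor's formula therefore gives

$$
\begin{aligned}
U-I&=O(h/b),&\partial_hU&=O(1/b),&\partial_tU&=O(h/b^2),\\
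G&=O(h^2/b^2),&\partial_hG&=O(h/b^2),&\partial_tG&=O(h^2/b^3).
\end{aligned}\tag{4.5}
$$

Let $A_n,U_n,G_n$ be the values at $(t_n,\psi_n)$. Put

$$\gamma_n=\frac{\langle X_n,X_{n+1}\rangle}{\|X\|^2}=1-\frac{\|X_{n+1}-X_n\|^2}{2\|X\|^2}=1-O(\psi_n^2/b_n^2),\qquad R_{n+1}=R_n/\gamma_n.$$

The assertions about $R_n$ follow from (A4). Define $x_n=R_nX_n$ for $n\ge N$, together with $x_{N-1}=x_N$ and $y_N=Y_N$. With $w_n$ as in (1.1), define recursively

$$r_n=(U_n-I)(y_n-x_{n+1}),\qquad z_n=y_n+r_n,\qquad y_{n+1}=\psi_nw_n+(1-\psi_n)z_n.\tag{4.6}$$

The point $z_n$ will be $Ty_n$. The formulas in the statement now define $e_n$ and $g_n$. Since $x_{n+1}=R_n\widetilde X(t_n,\psi_n)$, we have $g_n=(U_n-I)e_n+G_n$.

**Step 2.** *The estimates.* By (4.6),

$$Y_{n+1}+e_{n+1}=\gamma_n\big[\psi_nw_n/R_n+(1-\psi_n)(Y_n+\psi_nV_n+G_n+U_ne_n)\big].$$

Here $w_n/R_n=X_n+O(\psi_{n-1}/b_n)$ and $V_n=O(1/b_n)$. Expanding $Y_{n+1}$ and using (A2) and (A4), we obtain $e_{n+1}=\gamma_n(1-\psi_n)U_ne_n+\xi_n$, where

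$$\xi_n=\psi_n(X-Y+V-Y')(t_n)+O(\psi_n\psi_{n-1}/b_n^2)=o(\psi_nb_n^k).$$

Write $\|\xi_n\|\le\varepsilon_N\psi_nb_n^k/2$. By (A1), $b_{n+1}^k\ge(1-\psi_n/2)b_n^k$. As $e_N=0$ and $U_n$ is orthogonal, induction gives $\|e_n\|\le\varepsilon_Nb_n^k$. The estimates for $e_{n+1}-e_n$ and $g_n$ now follow from (4.5) and (A4).

Put $\Theta_n=\psi_n^2/b_n+\psi_n-\psi_{n+1}$. By (4.5), $U_{n+1}-U_n=O(\Theta_n/b_n)$ and $G_{n+1}-G_n=O(\Theta_n\psi_n/b_n^2)$. Hence

$$g_{n+1}-g_n=(U_{n+1}-I)(e_{n+1}-e_n)+(U_{n+1}-U_n)e_n+G_{n+1}-G_n=o(\Theta_n).$$

**Step 3.** *The projections for $n\ge N$.* Form $C_n$ and $Q_n$ with $z_n$ in place of $Ty_n$ and with $x_0=0$. Put $u_n=(y_n+z_n)/2-x_{n+1}$. The definition of $U_n$ gives

$$r_n=A_nu_n=\kappa_n\big(\langle u_n,X_n\rangle X_{n+1}-\langle u_n,X_{n+1}\rangle X_n\big).\tag{4.7}$$

Thus $\langle r_n,u_n\rangle=0$. The choice of $R_{n+1}$ gives $\langle x_{n+1}-x_n,x_n\rangle=0$. Consequently,

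$$C_n=\{z:\langle z-x_{n+1},r_n\rangle\ge0\},\qquad Q_n=\{z:\langle z-x_{n+1},x_n\rangle\ge0\}.$$

We have $u_n=R_n(Y_n-X_n)+o(b_n)$ and $X_{n+1}=X_n+o(b_n)$. By (A3), both inner products in (4.7) are positive for large $N$. So $x_{n+1}$ is a positive linear combination of $r_n$ and $x_n$. It follows that $\langle z-x_{n+1},x_{n+1}\rangle\ge0$ on $C_n\cap Q_n$, that is, $x_{n+1}=P_{C_n\cap Q_n}0$.

**Step 4.** *The first $N$ iterations and the mapping.* Put $p=X_N$. The sequences $\{y_j\}_{j\ge N}$ and $\{z_j\}_{j\ge N}$ are bounded. By (A3), (4.2) and $r_j=o(b_j)$, for large $N$ they satisfy

$$\langle y_j+z_j,p\rangle\ge2\|p\|^2+cb_N.\tag{4.8}$$

Fix such an $N\ge2$. Set $x_{-1}=x_0=0$ and $x_1=\dots=x_N=p$. This determines $w_0,\dots,w_{N-1}$. Choose $z_{N-1}$ so that the last equation in (4.6) holds for $n=N-1$. For $n=N-2,\dots,0$, in this order, put

$$z_n=\lambda_np,\qquad y_{n+1}=\psi_nw_n+(1-\psi_n)z_n.$$

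At that stage $z_{n+1}$ and all later points are already fixed. So we can take $\lambda_n>1$ so large that (4.8) holds for $j=n+1$ and

$$\|z_{n+1}-p\|\le\|y_{n+1}-p\|,\qquad\|z_{n+1}-z_j\|\le\|y_{n+1}-y_j\|\quad(j>n+1).$$

Finally, put $y_0=(2-\lambda_0)p$. As $\lambda_0\to\infty$, uniformly in $j\ge2$,

$$\|y_0-y_j\|^2-\|z_0-z_j\|^2=2\lambda_0\big(\langle y_j+z_j,p\rangle-2\|p\|^2\big)+O(1).$$

Also $\|y_0-y_1\|-\|z_0-z_1\|=(1-\psi_0)\lambda_0\|p\|+O(1)$. In view of (4.8), all these differences are positive once $\lambda_0$ is large.

Condition (4.4) says that $\|z_l-z_j\|\le\|y_l-y_j\|$ for $N\le l<j$. Hence $y_n\mapsto z_n$ $(n\ge0)$ is well defined and nonexpansive. Lemma 2.2 extends it to a nonexpansive $T:H\to H$. Since $\{y_n\}$ is bounded and $r_n\to0$, Lemma 2.1 shows that $\mathrm{Fix}(T)\neq\emptyset$.

For this mapping, $C_0=\{z:\langle z-p,p\rangle\ge0\}$ and $p\in C_n$ for $1\le n<N$. So the algorithm generates $x_1=\dots=x_N=p$. From then on it follows the prescribed orbit by Step 3. $\square$

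**Theorem 4.2.** *Let $H$ be infinite-dimensional, let $\{\delta_n\}$ be bounded, and let $\{\psi_n\}\subset(0,1)$ be nonincreasing. The hybrid algorithm always converges if and only if $\sum\psi_n^2=\infty$.*

*If $\sum\psi_n^2<\infty=\sum\psi_n$, there are a nonexpansive $T$ with fixed points and starting points such that neither $\{x_n\}$ nor $\{y_n\}$ has a strongly convergent subsequence, and $\{x_n\}$ converges weakly to a point outside $\mathrm{Fix}(T)$.*

*Proof.* Sufficiency is contained in Theorem 3.1. If $\sum\psi_n<\infty$, the example in Step 2 of Theorem 3.2 applies to the hybrid algorithm too. So assume that $\sum\psi_n^2<\infty=\sum\psi_n$.

**Step 1.** *The curves.* Let $\mu$ be the probability measure on $\mathbb R$ consisting of an atom of mass $23/24$ at $0$ and the density $e^{-|\lambda|/2}/96$. Regard $L^2(\mu;\mathbb C)$ as a separable real Hilbert space, embedded isometrically in $H$. The curve $\zeta(t)=(\lambda\mapsto e^{i\lambda t})$ has bounded derivatives of all orders, and

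$$\langle\zeta^{(l)}(s),\zeta^{(j)}(s+t)\rangle=(-1)^l\varphi^{(l+j)}(t),$$

where

$$\varphi(t)=\frac{23+K(2t)}{24},\qquad K(x)=\frac1{1+x^2}.$$

In particular, $\|\zeta\|^2=1$ and $\|\zeta'\|^2=1/3$. Take

$$X=\zeta+\zeta',\qquad Y=\tfrac12(3\zeta+\zeta'),\qquad\kappa=\tfrac32,\qquad b=1,\qquad k=1.$$

Then $\|X\|^2=4/3$, $\langle Y-X,X\rangle=1/3$ and $\langle Y-X,X'\rangle=-1/3$. By (4.1),

$$V=\tfrac12(X+X')=\tfrac12(\zeta+2\zeta'+\zeta''),\qquad Y'=X-Y+V.$$

So (A1), (A2) and (A4) hold. We have $K''(x)=(6x^2-2)/(1+x^2)^3$, whence $-2K\le K''\le1/2$. For $t\ge0$ we get

$$\langle X(s),Y(s+t)\rangle=\tfrac12(3\varphi-2\varphi'-\varphi'')(t)\ge\tfrac12\Big(\frac{23}8-\frac1{12}\Big)=\frac43+\frac1{16}.$$

This is (A3).

**Step 2.** *Two inequalities.* The function $f(t)=\langle V(s),Y(s+t)-Y(s)\rangle$ does not depend on $s$. We claim that, for some $c_0>0$,

$$f(t)\ge c_0\min\{1,t\},\qquad f(t)+f(-t)\ge c_0\min\{1,t\}^2\qquad(t>0).\tag{4.9}$$

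Indeed, $\langle V(s),Y(s+t)\rangle=\frac14(3\varphi-5\varphi'+\varphi''+\varphi''')(t)$. With $x=2t$, this gives

$$96f(t)=\big[5+3K(x)+4K''(x)\big]+\frac{4x(5x^4-38x^2+53)}{(1+x^2)^4}.$$

The bracket is even. It is at least $5(1-K(x))$ everywhere and at least $5$ for $x\ge1$. The fraction is odd, and it is at least $5x$ on $[0,1]$. For $x\ge1$ it is at least $-24/5$, because $5x^4-38x^2+53\ge-96/5$ and $4x/(1+x^2)^4\le1/4$. This proves (4.9).

Since $V\perp Y-X$, we also have $f'(0)=\langle V,Y'\rangle=\|V\|^2$, a positive constant.

**Step 3.** *Verification of (4.4).* For $N\le l<j$, put

$$t=t_j-t_l,\qquad\tau=\min\{1,t\},\qquad\Delta=\psi_l-\psi_j,\qquad\Gamma=\Delta+\psi_j\tau.$$

Then $0\le\Delta\le\psi_l\le\tau$ and $\psi_l\tau\le\Gamma\le2\tau$. Sum (4.3) if $t\le1$, and use (4.2) if $t>1$. In both cases $R_j-R_l=o(\tau)$, $e_j-e_l=o(\tau)$ and $g_j-g_l=o(\Gamma)$. Hence

$$y_j-y_l=Y_j-Y_l+o(\tau),\qquad r_l-r_j=\Delta V_l+\psi_j(V_l-V_j)+o(\Gamma).$$

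In particular, $r_l-r_j=O(\Gamma)$ and $r_l-r_j-\Delta V_l=o(\tau)$. It follows that

$$
\begin{aligned}
&2\langle r_l-r_j,y_j-y_l\rangle-\|r_l-r_j\|^2\\
&\qquad=\Delta\big(2f(t)-\Delta\|V\|^2\big)+2\psi_j\big(f(t)+f(-t)\big)+o(\Gamma\tau).
\end{aligned}\tag{4.10}
$$

Choose $\bar t\in(0,1)$ with $f(t)\ge\frac34\|V\|^2t$ on $[0,\bar t]$. For $t\le\bar t$, the bound $\Delta\le t$ gives $2f(t)-\Delta\|V\|^2\ge\frac12\|V\|^2\tau$. For $t>\bar t$ and large $N$, the bound $\Delta\le\psi_N$ and (4.9) give $2f(t)-\Delta\|V\|^2\ge c_0\tau$. Using (4.9) again, we see that (4.10) is at least $c'\Gamma\tau+o(\Gamma\tau)$ for a fixed $c'>0$. So (4.4) holds for large $N$.

**Step 4.** *The limit behavior.* Lemma 4.1 provides an orbit with $x_n=R_nX_n$, where $R_n\to R\in[1,\infty)$. Let $\chi$ be the indicator function of $\{0\}$. The Riemann–Lebesgue lemma gives $\zeta(t)\rightharpoonup\chi$ and $\zeta'(t)\rightharpoonup0$, so $x_n\rightharpoonup R\chi$. By Lemma 2.5,

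$$\|R\chi\|^2=\tfrac{23}{24}R^2<\tfrac43R^2=\lim\|x_n\|^2\le d^2.$$

Thus $R\chi\notin\mathrm{Fix}(T)$, and no subsequence of $\{x_n\}$ converges strongly. Finally, $\|Y(s+t)-Y(s)\|$ is independent of $s$ and tends to a positive constant as $t\to\infty$. For large $N$ the errors $e_n$ are uniformly small, so $\{y_n\}$ has no Cauchy subsequence. $\square$

## 5. An example in three dimensions

The curves of Section 4 are not relatively compact. For power weights, the hybrid algorithm can also fail along a bounded spiral in $\mathbb R^3$.

**Theorem 5.1.** *Let $\dim H\ge3$, let $\{\delta_n\}$ be bounded, and let $\psi_n=(n+2)^{-a}$ with $a>0$. The hybrid algorithm always converges if and only if $a\le1/2$. If $1/2<a\le1$, there are a nonexpansive $T$ with fixed points and starting points for which the cluster points of $\{x_n\}$ form a circle disjoint from $\mathrm{Fix}(T)$.*

*Proof.* Theorem 3.1 covers $a\le1/2$, and the example in Theorem 3.2 covers $a>1$. Let $1/2<a\le1$. We work in a subspace of $H$ identified with $\mathbb C\times\mathbb R$. The notation $\asymp$ means equality up to factors bounded above and below by positive constants.

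**Step 1.** *The scale function.* If $a=1$, put $m=0$ and $b(t)=e^{-t/12}$. If $a<1$, choose an integer $m\ge1$ with $(1-a)(m+4)<am$, and put $b(t)=(mt/12)^{-1/m}$. In both cases,

$$b'=-b^{m+1}/12.$$

Set $k=m+2$. For large $t$, the conditions on $b$ in (A1) hold. We have $b_n\asymp n^{-1/12}$ in the first case and $b_n\asymp n^{-(1-a)/m}$ in the second. Therefore

$$\psi_{n-1}=o(b_n^{k+2}),\qquad b_n-b_{n+1}\asymp\psi_nb_n^{m+1}\asymp\frac{b_n}n,\qquad\frac{\psi_n^2}{b_n^2}=o(b_n-b_{n+1}).\tag{5.1}$$

In particular, (A4) holds.

**Step 2.** *The curves.* Let $\theta'=1/b$ and $\omega=e^{i\theta}$. For a constant $\Lambda\ge2$, to be fixed in Step 3, put $\eta=2+\Lambda b$ and $\rho=\sqrt{5-\eta^2}$. We use only large $t$, so $b$ is small. Set

$$X=(\rho\omega,\eta),\qquad Y=(bW\omega,Z),\qquad\widehat V=bX'+BX=(v\omega,\nu),$$

where $W$ is a complex function of $b$, and $Z,B$ are real functions of $b$. On functions of $b$, differentiation in $t$ is the operator $\mathcal D=-\frac1{12}b^{m+1}\frac{d}{db}$. Thus

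$$v=(B+i)\rho+b\mathcal D\rho,\qquad\nu=B\eta+b\mathcal D\eta.$$

The equations $\langle\widehat V,Y-X\rangle=0$ and $Y'+Y=X+\widehat V$ become

$$b\,\mathrm{Re}(v\overline W)+\nu Z=5B,\qquad(1+\mathcal D)Z=\eta+\nu,\qquad iW+(1+\mathcal D)(bW)=\rho+v.\tag{5.2}$$

We solve them in formal power series in $b$, writing $[j]$ for the coefficient of $b^j$. At order zero they are satisfied by

$$B_{[0]}=\tfrac14,\qquad Z_{[0]}=\tfrac52,\qquad W_{[0]}=1-\tfrac54i.$$

This gives $v_{[0]}=\frac14+i$, $\nu_{[0]}=\frac12$ and $\mathrm{Re}(v_{[0]}\overline{W_{[0]}})=-1$.

Suppose that the coefficients below order $j\ge1$ are known. The operator $\mathcal D$ does not lower orders. At order $j$ the first equation does not contain $W_{[j]}$, and $B_{[j]}$ cancels because $2Z_{[0]}=5$. So this equation determines $Z_{[j]}$, whose coefficient is $1/2$. The second equation then determines $B_{[j]}$, and the third determines $W_{[j]}$. For $j=1$ we find

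$$Z_{[1]}=2-\tfrac54\Lambda.$$

Now let $W,Z,B$ be the truncations of these series at degree $k+1$. Then (5.2) holds up to $O(b^{k+2})$, and $\langle Y-X,X\rangle=5b+O(b^2)$. Define $\kappa=b/\langle Y-X,X\rangle$. It is analytic in $b$ near $0$, with value $1/5$ at $0$. Formula (4.1) gives

$$V=\widehat V-\frac\kappa b\langle\widehat V,Y-X\rangle X=\widehat V+O(b^{k+1}).$$

Hence (A1) and (A2) hold for large $t_*$. Moreover, $V=(\tilde v(b)\omega,\tilde\nu(b))$, where $\tilde v,\tilde\nu$ are analytic, $\tilde v(0)=v_{[0]}$ and $\tilde\nu(0)=1/2$. Since $|W_{[0]}|<2$, for $t\ge s$ we have

$$
\begin{aligned}
\langle Y(t)-X(s),X(s)\rangle&\ge(4-|W_{[0]}|)\,b(t)+\tfrac52\Lambda\big(b(s)-b(t)\big)+O(b(s)^2)\\
&\ge2b(s)+O(b(s)^2).
\end{aligned}
$$

So (A3) holds after increasing $t_*$.

**Step 3.** *Verification of (4.4).* For $N\le l<j$, put

$$\alpha=|\omega_l-\omega_j|,\qquad q=1-b_j/b_l,\qquad\tilde q=1-\psi_j/\psi_l,\qquad S=\alpha+q.$$

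By (5.1), $\log(b_n/b_{n+1})\asymp1/n\asymp\log(\psi_n/\psi_{n+1})$. Hence $q/M\le\tilde q\le Mq$ for a constant $M$ independent of $\Lambda$. We claim that

$$R_j-R_l=o(b_lS),\qquad e_j-e_l=o(b_lS),\qquad g_j-g_l=o(\psi_lS).\tag{5.3}$$

The first estimate follows from (4.3) and (5.1). For the other two there are two cases.

- If $\theta_j-\theta_l\le\pi$, then $\sum_{l\le n<j}\psi_n/b_n\le\theta_j-\theta_l\le\pi\alpha/2$, and we sum (4.3).
- If $\theta_j-\theta_l>\pi$, we use $db/d\theta=-b^k/12$. Either $q\ge1/2$, or $b_l-b_j\ge\pi(b_l/2)^k/12$. In both situations $b_l^{k-1}=O(q)$, and (4.2) suffices.

The expansions of $Y$ and $V$ in $b$, together with (5.3), give

$$
\begin{aligned}
y_j-y_l&=b_l\big(W_{[0]}(\omega_j-\omega_l-q\omega_j),\ (\tfrac54\Lambda-2)q\big)+o(b_lS),\\
r_l-r_j&=\psi_l\big(v_{[0]}(\omega_l-\omega_j+\tilde q\omega_j),\ \tfrac12\tilde q\big)+o(\psi_lS).
\end{aligned}
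$$

Since $\mathrm{Re}(v_{[0]}\overline{W_{[0]}})=-1$, there is a constant $M'$ independent of $\Lambda$ such that

$$\frac{\langle r_l-r_j,y_j-y_l\rangle}{\psi_lb_l}\ge\alpha^2-M'(\alpha q+q^2)+\frac{5\Lambda-8}{8M}q^2+o(S^2).$$

Fix $\Lambda$ so large that the quadratic form on the right is at least $(\alpha^2+q^2)/2\ge S^2/4$. On the other hand, $\|r_l-r_j\|^2=O(\psi_l^2S^2)=o(\psi_lb_lS^2)$. Thus (4.4) holds for large $N$.

**Step 4.** *The cluster points.* Lemma 4.1 gives an orbit with $x_n-R(\omega_n,2)\to0$, where $R=\lim R_n$. Since $\theta_n\to\infty$ and $\theta_{n+1}-\theta_n\to0$, its cluster points form the circle $\{R(\omega,2):|\omega|=1\}$. The sequence $\{x_n\}$ does not converge, so Lemma 2.5(i) shows that no point of this circle is fixed. $\square$

**Remark 5.2.** (i) The sequence $\{x_n\}$ fails to converge to $x^*$ in all our counterexamples. So the criteria are unchanged if convergence is required only of $\{x_n\}$. The auxiliary sequence $\{y_n\}$ also fails in the construction of Theorem 4.2, whereas in that of Theorem 5.1 it converges to the fixed point $(0,5R/2)$.

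(ii) The counterexamples use the freedom, present in [14], to choose $y_0$ independently of $x_0$. The mappings in Theorems 4.2 and 5.1 depend on the parameter sequences.

(iii) For the hybrid algorithm with nonmonotone weights, or with general weights in a finite-dimensional space, we have proved that (3.1) is sufficient and $\sum\psi_n=\infty$ is necessary. We do not determine the exact condition in those cases. In contrast, Theorem 3.2 needs no regularity of the weights. This differs from the fixed-anchor iteration, for which $\psi_n\to0$ and $\sum\psi_n=\infty$ do not suffice [10].
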